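\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{On disjunction convex hulls for boxes in fixed dimension:\\
the optimal exponent of additional variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\D\subset\R^{d+n}$ be the convex hull of a disjunction of $n+1$ polytopes in $\R^d$, modeled with $n$ binary variables. We fix $d\geq3$ and ask how many inequalities an exact linear formulation of $\D$ needs if it may use $m\geq 1$ additional variables. For boxes in arbitrary position (parallelepipeds), we show that $n^{1-1/(d-1)+o(1)}$ additional variables are sufficient, and in the worst case necessary, for a formulation with $n^{1+o(1)}$ inequalities. Balas' formulation uses $nd$. For boxes in $\R^3$, we determine the entire worst-case trade-off: it is $n^{o(1)}(n+n^2/m^2)$ inequalities. For $d\geq4$, we determine it within a factor $m\,n^{o(1)}$. The upper bounds also hold for the generalized cross polytopes of Qu and Lee, and the lower bounds hold for suitably rotated copies of any full-dimensional polytope. For generalized cross polytopes, we prove the weaker lower bound that $n^{1+o(1)}$ inequalities can require $n^{1/4-o(1)}$ additional variables.
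\end{abstract}

\section{Introduction}

There are two established ways to describe the convex hull $\D$ of a disjunction of $n+1$ polytopes in $\R^d$ together with its indicator variables. Balas \cite{Balas} copies the continuous variables once for each polytope. This keeps the number of inequalities linear in the input, at the price of $nd$ additional variables. Qu and Lee \cite{QL1,QL2,QL3}, motivated in part by the low-dimensional disjunctions of spatial branch-and-bound, work without copies. They show that nothing is lost when $d\leq2$, or when the polytopes are axis-aligned hyper-rectangles. In other cases much is lost. For generic generalized cross polytopes in fixed dimension, $\D$ has $\Theta(n^{d-1})$ facets.

This raises the question of how many of the copies are really needed, and of what each one buys. The obvious compromise splits the polytopes into groups and makes one copy per group. For polytopes with boundedly many vertices, this gives about $n^{d-1}/m^{d-2}$ inequalities with $m$ additional variables. So it reaches near-linear size only when $m$ is itself nearly linear.

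We answer the question for \emph{boxes}, by which we mean full-dimensional affine images of a cube. For fixed $d\geq3$, the worst-case number of additional variables at which near-linear size becomes possible is
\[
n^{1-\frac{1}{d-1}+o(1)}.
\]
In $\R^3$ this is about $\sqrt n$. At $d=2$ the exponent vanishes, in agreement with the theorem of Qu and Lee. The saving comes from letting many groups share a copy, with the sharing pattern depending on the inequality that is to be derived.

\medskip
\noindent{\bf Organization and Contributions.}
\S\ref{sec:def} fixes the setting, and \S\ref{sec:prior} reviews earlier work and states the three external theorems that we use. The new results are in \S\ref{sec:new}, all for fixed $d\geq3$. Theorem~\ref{thm:upper} constructs formulations for a class that contains zonotopes and generalized cross polytopes. Theorem~\ref{thm:lower} is a lower bound for all linear formulations, for suitably rotated copies of any full-dimensional polytope. Our main result, Theorem~\ref{thm:main}, combines them for boxes. It gives the exponent above for every $d\geq 3$, and the entire trade-off, up to a factor $n^{o(1)}$, for $d=3$. Theorem~\ref{thm:cross} shows that generalized cross polytopes, although axis-aligned, can also require polynomially many additional variables. That bound does not match our upper bound, and its proof is deferred to Appendix~\ref{app:cross}. The remaining gaps are listed in \S\ref{sec:outlook}.

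\medskip
\noindent{\bf Terminology and notation.}
A \emph{zonotope} is a Minkowski sum of segments, called its \emph{generators}. A box is a zonotope with $d$ independent generators. As in \cite{QL2}, a (translated) \emph{generalized cross polytope} is a set $\{x:\sum_{i}a_i|x_i-t_i|\leq1\}$ with all $a_i>0$. We write $[b]:=\{1,\ldots,b\}$. Logarithms are binary, and $n\geq2$ throughout. The letters $C$ and $\gamma$ denote positive constants, large and small respectively, that may change between statements.

\section{Definitions and an elementary result}\label{sec:def}

Let $N_0:=\{0,\ldots,n\}$, and let $\Po_k\subset\R^d$, $k\in N_0$, be nonempty polytopes. With $\e_1,\ldots,\e_n$ the unit vectors of $\R^n$ and $\e_0:=0$, put
\[
\D:=\conv\bigcup_{k\in N_0}\big(\Po_k\times\{\e_k\}\big).
\]
Its points are written $(x,z)$, and $z_0$ abbreviates $1-z_1-\cdots-z_n$. Let $h_k(c):=\max\{c^\top x:x\in\Po_k\}$. The inequality
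\begin{equation}\tag{$F(c)$}\label{Fc}
c^\top x\leq\sum_{k\in N_0}h_k(c)z_k
\end{equation}
is the full optimal big-M lifting of $c^\top x\leq h_0(c)$; see \cite[Proposition 3.1]{QL4}.

An \emph{$(f,m)$-formulation} of $\D$ is a system of at most $f$ linear inequalities and any number of linear equations, in $(x,z)$ and at most $m$ further real variables $y$, whose solution set projects onto $\D$. We pad the system when convenient, so that these counts are exact. We denote the slack of the $j$-th inequality by $\sigma_j$. For each vertex $v$ of each $\Po_k$, we fix a solution $\tilde v=(v,\e_k,y)$, called the \emph{lift} of $v$.

The following facts are standard. Part (ii) is the easy direction of the factorization theorem of Yannakakis \cite{Yan}.

\begin{proposition}\label{prop:basic}
\leavevmode
\begin{enumerate}[label=\rm(\roman*),nosep]
\item $(x,z)\in\D$ if and only if $z_k\geq0$ for all $k\in N_0$ and \ref{Fc} holds for all $c\in\R^d$.
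\item For every $(f,m)$-formulation and every $c$, there is a $\pi\in\R^f_+$ such that
\[
h_k(c)-c^\top v=\sum_{j}\pi_j\sigma_j(\tilde v)\quad\text{for all $k$ and all vertices $v$ of $\Po_k$}.
\]
In particular, $\sigma_j(\tilde v)=0$ whenever $\pi_j>0$ and $v$ maximizes $c$ on $\Po_k$.
\item Every $(f,m)$-formulation has $f\geq n$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), the slice of $\D$ at a point $z$ of the simplex is $\sum_kz_k\Po_k$, whose support function is $\sum_kz_kh_k$. For (ii), the slack of \ref{Fc} has minimum zero on the solution set. By linear-programming duality, it agrees there with a nonnegative combination of the $\sigma_j$. For (iii), the solution set modulo its lineality space has dimension at most $f$. The lineality space projects to zero because $\D$ is bounded, so $f\geq\dim\D\geq n$.
\end{proof}

\section{Prior Results}\label{sec:prior}

\subsection{Formulations of disjunctions}

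The case $m=0$ is the subject of the papers of Qu and Lee. Lifting the facets of the input polytopes describes $\D$ when $d\leq2$ \cite[Theorem 6]{QL1}, and also for axis-aligned hyper-rectangles \cite[Corollary 18]{QL1}. For fixed $d$, all facets of $\D$ can be listed in polynomial time \cite[Theorem 11]{QL1}. Generalized cross polytopes are treated in \cite{QL2} for $n=1$ and in \cite{QL3} for all $n$. With generic data, they give $n+1+2^d\binom{n+d-1}{n}$ facets. Vielma \cite{Vie} develops formulations without copies for more general convex sets.

For $m>0$, Kronqvist, Misener and Tsay \cite{KMT} study relaxations between big-M and Balas' formulation, which give up strength to save variables. The closest earlier work on exact formulations is by Conforti, Di Summa and Faenza \cite{CDF}. For two polytopes and growing $d$, they show that polynomial size can require $\Omega(d)$ additional variables. Their tool is that the projection of an $(f,m)$-formulation has at most $(f+1)^{m+1}$ facets. For boxes in fixed dimension, that inequality gives nothing once $m\geq d$.

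\subsection{Tools}

A hyperplane \emph{crosses} a relatively open simplex, of any dimension, if it meets the simplex without containing it.

\begin{theorem}[Matou\v{s}ek \cite{Mat}]\label{thm:mat}
Let $p\geq2$, let $V\subset\R^p$ be finite, and let $s$ be an integer with $2\leq s<|V|$. There is a partition of $V$ into sets $V_i$ with $s\leq|V_i|<2s$, and there are relatively open simplices $\Delta_i\supset V_i$, such that every hyperplane crosses at most $C_p(|V|/s)^{1-1/p}$ of the $\Delta_i$.
\end{theorem}

The next statement is the lower bound for halfspace range searching over an idempotent semigroup, written in terms of unions of sets.

\begin{theorem}[Arya, Mount and Xia \cite{AMX}]\label{thm:amx}
Fix $p\geq2$. For $n\leq g\leq n^p$, there is an $n$-point set $V\subset\R^p$ with the following property. If $g$ subsets of $V$ are given, and every intersection of $V$ with a halfspace is a union of at most $t$ of them, then $t\geq\gamma\,(n^p/g)^{1/(p+1)}/\log^Cn$.
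\end{theorem}

\begin{theorem}[R\'onyai, Babai and Ganapathy \cite{RBG}]\label{thm:rbg}
Given $t$ real polynomials of degree at most $\delta$ in $\nu$ variables, at most $\binom{t\delta+\nu}{\nu}\leq(t\delta+1)^\nu$ subsets of them arise as the set of those vanishing at a point.
\end{theorem}

Some other ideas are borrowed. Our trade-off has the shape of the space--time trade-off for simplex range searching in $\R^{d-1}$ \cite{Cha,Mat}. The difference is that we must bound the total number of copies, and not only the number used for one direction. For this we use two-level hashing in the manner of \cite{FKS}. Kwan, Sauermann and Zhao \cite{KSZ} also let well-separated parts of a polytope share a resource, in their case to reduce the number of inequalities. The point set in Theorem~\ref{thm:lower} is the grid of Elekes \cite{Ele}. The counting in Appendix~\ref{app:cross} follows the approach of Pudl\'ak and R\"odl \cite{PR} to representations of graphs by subspaces.

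\section{Boxes and generalized cross polytopes}\label{sec:new}

\subsection{Sharing copies}\label{sec:upper}

Write a point of $\D$ as $x=\sum_kz_kx^k$ with $x^k\in\Po_k$. Our additional variables will stand for partial sums of this expression. We use many overlapping partial sums, as the following example illustrates.

\begin{example}
Let $d=3$ and $n+1=2^L\geq8$, and let $\Po_k$ be the segment from $0$ to $(k,k^2,1)$. Any three of these vectors are independent, so $\D$ has $n(n+1)$ facets that involve $x$.

For each binary digit $j$, split $N_0$ into $S_{j0}$ and $S_{j1}$ according to that digit, and impose $x=x^{j0}+x^{j1}$. For generic $c$, the sequence $c^\top(k,k^2,1)$ changes sign at most twice. Suppose that it does so just after $\alpha$ and just after $\beta$, with $\alpha<\beta$. Let $j$ be the most significant digit in which $\alpha$ and $\beta$ differ. Up to negation, the signs on $S_{j0}$ depend only on $(j,\alpha)$, and the signs on $S_{j1}$ depend only on $(j,\beta)$. If there are fewer sign changes, take any $j$.

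In all, $O(n\log n)$ sign patterns occur. Each defines a cone of directions on which the relevant $h_k$ are linear. The cone has at most four extreme rays, except for the $4L$ constant patterns, whose cones have at most $n$. For each extreme ray $r$ of a pattern on $S_{ji}$, impose $r^\top x^{ji}\leq\sum_{k\in S_{ji}}h_k(r)z_k$. Every \ref{Fc} follows. So $O(\log n)$ additional variables reduce the size to $O(n\log n)$.\hfill$\clubsuit$
\end{example}

For the general construction, fix $d\geq3$, $p\geq2$, and affine maps $v_1,\ldots,v_q:\R^p\to\R^d$. A \emph{piece} with \emph{parameter} $\theta\in\R^p$ is a polytope
\[
t+\lambda\conv\{v_1(\theta),\ldots,v_q(\theta)\},\qquad t\in\R^d,\quad\lambda\geq0 .
\]

\begin{theorem}\label{thm:upper}
Suppose that each $\Po_k$ is a Minkowski sum of one or more pieces, with $G$ pieces in total. For every $\varepsilon>0$ and every real $s\in[1,G]$, there is an $(f,m)$-formulation of $\D$ with
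\[
f\leq C\,\frac Gs\Big(s+\log\frac Gs\Big)^{d-1},\qquad
m\leq C\Big(\frac Gs\Big)^{1-\frac1p+\varepsilon},
\]
where $C$ depends only on $d,p,q,\varepsilon$. For $s=G$, we can take $m=0$.
\end{theorem}

We need some notation. Let $\A$ be a finite set of linear forms on $\R^d$ that includes the coordinate forms. Its \emph{chambers} are the connected components of the set on which no nonzero form of $\A$ vanishes. Their closures are pointed cones.

For a simplex $\Delta\subset\R^p$, let $\A(\Delta)$ consist of the forms $c\mapsto c^\top(v_i(\theta)-v_j(\theta))$, where $i,j\in[q]$ and $\theta$ is a vertex of $\Delta$. We say that $c$ \emph{cuts} $\Delta$ if, for some $i,j$, the affine function $\theta\mapsto c^\top(v_i(\theta)-v_j(\theta))$ takes both positive and negative values on $\Delta$. A single point is never cut.

\begin{lemma}\label{lem:chamber}
\leavevmode
\begin{enumerate}[label=\rm(\roman*),nosep]
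\item There are at most $2^d|\A|^{d-1}$ pairs consisting of a chamber and an extreme ray of its closure.
\item Let $\A\supset\A(\Delta)$. In a chamber of $\A$, either every $c$ cuts $\Delta$ or none does. In the latter case, every piece with parameter in $\Delta$ has a support function that is linear on the closure of the chamber.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), extend the pair to a complete flag of faces of the closed chamber. The spans of these faces are determined by a sequence of $d-1$ forms. Given the spans, each face can be extended to the next in two ways, starting from $\{0\}$.

For (ii), whether $c$ cuts $\Delta$ depends only on the signs of the forms in $\A(\Delta)$. Suppose that $\Delta$ is not cut, and let $\theta\in\Delta$. For each $i,j$, the value $c^\top(v_i(\theta)-v_j(\theta))$ is then nonnegative throughout the chamber or nonpositive throughout it. Hence one $v_i(\theta)$ is optimal for all $c$ in the chamber.
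\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Theta\subset\R^p$ be the set of distinct parameters, so $|\Theta|\leq G$. For a piece $g$, let $\theta_g$ be its parameter, $h^g$ its support function, and $k(g)$ the index of the polytope of which it is a summand. For $S\subset\Theta$, put
\[
H_S(c,z):=\sum_{g:\ \theta_g\in S}h^g(c)\,z_{k(g)} .
\]
Then $H_\Theta(c,z)$ is the right-hand side of \ref{Fc}. Let $b$ be an integer that is sufficiently large in terms of $d,p,q,\varepsilon$, and put
\[
\kappa:=\lceil C_p\,q^2\,b^{1-1/p}\rceil\leq b,\qquad
t:=\lceil\log b\rceil,\qquad
L:=\Big\lceil\frac{\log(G/s)}{\log(b/4)}\Big\rceil .
\]

\smallskip\noindent\emph{Step 1: a partition tree.}
The root is $\Theta$. A node $V$ is a leaf if $|V|\leq\max\{s,2b\}$. Otherwise, we apply Theorem~\ref{thm:mat} with part size $\lceil|V|/b\rceil$. This gives at most $b$ children $V_1,V_2,\ldots$, with simplices $\Delta_i\supset V_i$ and with $|V|/b\leq|V_i|<4|V|/b$.

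The depth is at most $L$. Each non-leaf has at least two children, and each leaf other than the root has more than $s/b$ points. So there are $O(G/s)$ nodes. For a non-leaf $V$, let $X_V(c):=\{i:c\text{ cuts }\Delta_i\}$. A cut simplex is crossed by one of at most $q^2$ hyperplanes determined by $c$, so $|X_V(c)|\leq\kappa$.

For each node $V$, let $\A_V$ consist of the coordinate forms and the sets $\A(\Delta)$ for the simplices $\Delta$ of all children of $V$ and of its ancestors. If $V$ is a leaf, include also $\A(\{\theta\})$ for all $\theta\in V$. Then
\begin{equation}\label{eq:AV}
|\A_V|=O(s+L).
\end{equation}
Call $c$ \emph{generic} if it lies in a chamber of every $\A_V$.

\smallskip\noindent\emph{Step 2: separating the cut children.}
Fix a non-leaf $V$. By Lemma~\ref{lem:chamber}, applied to the simplices of its children, generic vectors $c$ give at most $2^d(b(p+1)q^2+d)^{d-1}\leq b^d$ different sets $X_V(c)$.

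Color the children independently and uniformly with colors in $[\kappa]$. A given set $X_V(c)$ contains at least $t$ children of a given color with probability at most $\binom\kappa t\kappa^{-t}\leq1/t!$. For large $b$, we have $b^d\kappa<t!$. So we can fix a coloring in which, for generic $c$, every color occurs fewer than $t$ times in $X_V(c)$.

Next, any set of fewer than $t$ numbers in $[b]$ has distinct residues modulo some $\mu\in[t^4]$. Indeed, the product of their pairwise distances is at most $2^{t^3}$, so it has at most $t^3$ prime factors. For large $t$, there are more than $t^3$ primes in $[t^4]$.

\smallskip\noindent\emph{Step 3: variables and equations.}
A \emph{label} is a triple $(\alpha,\mu,\rho)$ of integers with $\alpha\in[\kappa]$, $\mu\in[t^4]$ and $0\leq\rho<\mu$. The number of labels is $\Lambda\leq\kappa t^8$.

Let $\theta\in\Theta$ and $j\in[L]$. If $\theta$ lies in a node of depth $j$, let $i_j(\theta)$ and $\chi_j(\theta)$ be the index and the color of that node as a child of its parent. Otherwise, let both be $1$. For a word $\omega=(\alpha_1,\mu_1,\rho_1)\cdots(\alpha_\ell,\mu_\ell,\rho_\ell)$ of length $\ell\leq L$, put
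\[
S_\omega:=\{\theta\in\Theta:\chi_j(\theta)=\alpha_j\text{ and }i_j(\theta)\equiv\rho_j\ (\mathrm{mod}\ \mu_j)\text{ for all }j\in[\ell]\}.
\]
For $\ell<L$ and $\alpha\in[\kappa]$, put $S_{\omega,\alpha}:=\{\theta\in S_\omega:\chi_{\ell+1}(\theta)=\alpha\}$.

Introduce vectors of variables $x^\omega,x^{\omega,\alpha}\in\R^d$, where the vector for the empty word is $x$ itself. For all words of length less than $L$, impose
\begin{equation}\label{eq:split}
x^\omega=\sum_{\alpha\in[\kappa]}x^{\omega,\alpha},\qquad
x^{\omega,\alpha}=\sum_{\rho=0}^{\mu-1}x^{\omega(\alpha,\mu,\rho)}\quad(\alpha\in[\kappa],\ \mu\in[t^4]).
\end{equation}
In each equation, the sets belonging to the right-hand side partition the set belonging to the left-hand side.

The number of additional variables is zero if $L=0$. In general, it is at most
\[
4d\Lambda^L\leq4d\Lambda\,(G/s)^{\log\Lambda/\log(b/4)} .
\]
Because $\Lambda=O(b^{1-1/p}\log^8b)$, the exponent is at most $1-1/p+\varepsilon$ for large $b$.

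\smallskip\noindent\emph{Step 4: decomposing a direction.}
Given a generic $c$, we process pairs $(V,\omega)$, starting with the root and the empty word. If $V$ is a leaf, we \emph{output} $(V,\omega)$. Otherwise, for each color $\alpha$, let $\mu\in[t^4]$ be the least modulus that separates the members of $X_V(c)$ of color $\alpha$. For each $\rho\in\{0,\ldots,\mu-1\}$, put $\omega':=\omega(\alpha,\mu,\rho)$. There is at most one $i\in X_V(c)$ with color $\alpha$ and residue $\rho$. If there is one, we process $(V_i,\omega')$. If there is none, we output $(V,\omega')$.

The outputs have three properties.
\begin{enumerate}[label=(\alph*)]
\item Their sets $S_\omega$ partition $\Theta$, and \eqref{eq:split} implies that their vectors $x^\omega$ sum to $x$.
\item For an output $(V,\omega)$, the function $H_{S_\omega}(\cdot,z)$ is linear on the closure of the chamber of $\A_V$ that contains $c$.
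\item At most $\Lambda$ outputs have first entry $V$, and they depend only on the chamber of $\A_V$ that contains $c$.
\end{enumerate}

Property (a) follows by induction on the process.

For (b), whenever $(V,\omega)$ is processed, the length of $\omega$ is the depth of $V$, and each point of $S_\omega\setminus V$ lies in an uncut child of a proper ancestor of $V$. This is true at the root. It is preserved because $S_{\omega'}\subset S_\omega$, and $S_{\omega'}\cap V$ meets only children of color $\alpha$ and residue $\rho$. So for an output $(V,\omega)$, every $\theta\in S_\omega$ lies in an uncut simplex $\Delta$ with $\A(\Delta)\subset\A_V$. If $V$ is a leaf containing $\theta$, that simplex is $\{\theta\}$. Now apply Lemma~\ref{lem:chamber}(ii).

For (c), each node is processed at most once. Whether $V$ is processed, with which word, and with which outputs, is determined by the sets $X_U(c)$ for the non-leaves $U$ on the path from the root to $V$. These sets are constant on the chambers of $\A_V$.

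\smallskip\noindent\emph{Step 5: inequalities.}
Impose $z_k\geq0$ for $k\in N_0$. For each node $V$, each chamber of $\A_V$, each output $(V,\omega)$ belonging to that chamber, and a generator $r$ of each extreme ray of its closure, impose
\begin{equation}\label{eq:ray}
r^\top x^\omega\leq H_{S_\omega}(r,z).
\end{equation}
By (c), \eqref{eq:AV} and Lemma~\ref{lem:chamber}(i), each of the $O(G/s)$ nodes contributes $O((s+L)^{d-1})$ inequalities. Since $n+1\leq G$, the bound on $f$ follows.

Let $(x,z)\in\D$. Write $x=\sum_gz_{k(g)}x_g$, with $x_g$ in piece $g$. Give the vector belonging to a set $S$ the value $\sum_{g:\theta_g\in S}z_{k(g)}x_g$. This satisfies \eqref{eq:split} and \eqref{eq:ray}.

Conversely, take a solution of the system and a generic $c$. For each output $(V,\omega)$, the vector $c$ is a nonnegative combination of the extreme rays of its closed chamber. So (b) and \eqref{eq:ray} give $c^\top x^\omega\leq H_{S_\omega}(c,z)$. By (a), these inequalities sum to \ref{Fc}. Generic vectors are dense, so \ref{Fc} holds for all $c$. By Proposition~\ref{prop:basic}(i), $(x,z)\in\D$.
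\end{proof}

\begin{corollary}\label{cor:upper}
Fix $d\geq3$ and $\varepsilon>0$. Suppose that the $\Po_k$ are all boxes, or all generalized cross polytopes.
\begin{enumerate}[label=\rm(\roman*),nosep]
\item $\D$ has a formulation with $O(n\log^{d-2}n)$ inequalities and $O(n^{1-1/(d-1)+\varepsilon})$ additional variables.
\item For every $m\geq1$, $\D$ has an $(f,m)$-formulation with $f=O\big(n^\varepsilon(n+(n/m)^{d-1})\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
A generalized cross polytope is a single piece for the maps $\pm\theta_1\e_1,\ldots,\pm\theta_{d-1}\e_{d-1},\pm\e_d$, with $\theta_i=a_d/a_i$ and $\lambda=1/a_d$. For boxes, choose coordinates in which every generator has a direction with nonzero last entry. Each generator is then a piece for the maps $0$ and $(\theta,1)$. In both cases, $p=d-1$ and $n<G\leq d(n+1)$.

For (i), take $s=\log n$. For (ii), we may assume that $m\leq n^{1-1/p}$. Apply Theorem~\ref{thm:upper} with a small $\varepsilon'$, and let $C\geq1$ be its constant. If $m<C$, take $s=G$. Otherwise, take $s=G/T$, where $T\in[1,G]$ solves $CT^{1-1/p+\varepsilon'}=m$. Then $f=O(G^pT^{1-p}\log^pG)$. For small $\varepsilon'$, we have $T^{p-1}\geq(m/C)^{p-\varepsilon/2}$, which gives the bound.
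\end{proof}

\begin{remark}
The number of generators need not be bounded. For zonotopes with at most $\nu$ generators each, take $s=\min\{\nu,G\}$. This gives $O(n(\nu+\log n)^{d-1})$ inequalities and $O(n^{1-1/(d-1)+\varepsilon})$ additional variables, with constants independent of $\nu$. If each zonotope has $\nu\geq\max\{d,\log n\}$ generators in general position, the number of inequalities is linear in the total number of input facets.
\end{remark}

\subsection{Rotated copies of one polytope}\label{sec:lower}

We now consider arbitrary formulations, whose additional variables need not be partial sums. The first step converts a formulation into a family of vectors of low rank.

Take points $(\xi_k,\eta_k)\in\R^{d-2}\times\R$, indexed by $k\in K\subset N_0$. For a \emph{slope} $a\in\R^{d-2}$, the \emph{height} of $k$ is $\eta_k(a):=\eta_k-a^\top\xi_k$. For $\beta\in\R$, we say that $w\in\R^K$ \emph{conforms} to $(a,\beta)$ if
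\[
w(k)\neq0\quad\Longrightarrow\quad w(k)\,(\eta_k(a)-\beta)>0 .
\]

\begin{lemma}\label{lem:vectors}
Let $d\geq3$, and let $\Po\subset\R^d$ be a full-dimensional polytope. Given points as above and a bounded set $\Omega\subset\R^{d-2}\times\R$, there are rotated copies $\Po_0,\ldots,\Po_n$ of $\Po$ with the following property. Every $(f,m)$-formulation of $\D$ yields $w_1,\ldots,w_f\in\R^K$ such that:
\begin{enumerate}[label=\rm(\roman*),nosep]
\item their span has dimension at most $m+d$;
\item if $(a,\beta)\in\Omega$ and $\eta_k(a)\neq\beta$, then some $w_j$ conforms to $(a,\beta)$ and has $w_j(k)\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an edge $[v^-,v^+]$ of $\Po$, and a unit vector $u$ whose set of maximizers on $\Po$ is exactly this edge. Every vector close enough to $u$ is maximized at $v^-$ or $v^+$.

For small $\delta>0$ and $k\in K$, put $g_k:=(\xi_k,1,\delta\eta_k)$. Let $u_k$ be the normalized orthogonal projection of $\e_d\in\R^d$ onto $g_k^\perp$. As $d\geq3$, some rotation takes $u$ to $u_k$ and takes $v^+-v^-$ to a positive multiple of $g_k$. Let $\Po_k$ and $v_k^\pm$ be the images of $\Po$ and $v^\pm$. For $k\notin K$, let $\Po_k:=\Po$.

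For $(a,\beta)\in\Omega$, put $c:=(-\delta a,-\delta\beta,1)$, so that $c^\top g_k=\delta(\eta_k(a)-\beta)$. Both $c$ and $u_k$ tend to $\e_d$ as $\delta\to0$, uniformly on $\Omega$. So for small $\delta$, the vertex $v_k^+$ maximizes $c$ on $\Po_k$ when $\eta_k(a)\geq\beta$, and $v_k^-$ does so when $\eta_k(a)\leq\beta$.

Given a formulation, define $w_j(k):=\sigma_j(\tilde v_k^-)-\sigma_j(\tilde v_k^+)$. The two lifts have the same $z$-part. So $w_j$ is a linear function of the $m+d$ coefficients of $(x,y)$ in $\sigma_j$, which proves (i).

Take $\pi$ from Proposition~\ref{prop:basic}(ii) for the vector $c$, and suppose that $\pi_j>0$. Then $w_j(k)\geq0$ when $\eta_k(a)\geq\beta$, and $w_j(k)\leq0$ when $\eta_k(a)\leq\beta$. That is, $w_j$ conforms to $(a,\beta)$. Finally, $\sum_j\pi_jw_j(k)=c^\top(v_k^+-v_k^-)$, which is nonzero if $\eta_k(a)\neq\beta$. This proves (ii).
\end{proof}

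\begin{theorem}\label{thm:lower}
Let $d\geq3$, let $\Po\subset\R^d$ be a full-dimensional polytope, and let $f\geq n$. There are $n+1$ rotated copies of $\Po$ for which every $(f,m)$-formulation of $\D$ satisfies
\[
m+d\ \geq\ \gamma\Big(\frac{n^2}{f}\Big)^{1-\frac1{d-1}},
\]
where $\gamma>0$ depends only on $d$.
\end{theorem}

\begin{proof}
Put $A:=\lceil2^{d+1}(d-2)f/n\rceil$. If $A>n$, then $n^2/f$ is bounded in terms of $d$, and the claim holds for small $\gamma$. Otherwise, put $L:=\lfloor(n/A)^{1/(d-1)}\rfloor$, and take the points
\[
(\xi,\eta)\in\{0,\ldots,L-1\}^{d-2}\times[AL].
\]
Their number $n':=AL^{d-1}$ satisfies $n/2^{d-1}\leq n'\leq n$. For slopes $a\in[0,A]^{d-2}$, all heights lie in $J:=(-(d-2)AL,\,AL]$. Apply Lemma~\ref{lem:vectors} with $\Omega:=[0,A]^{d-2}\times J$. Given a formulation, we will find a large triangular submatrix of $(w_j(k))$.

For $j\in[f]$, consider the convex set
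\[
B_j:=\{a\in[0,A]^{d-2}:\eta_k(a)>\eta_l(a)\text{ whenever }w_j(k)>0>w_j(l)\}.
\]
Let $B_j'$ be the set of $a\in B_j$ for which one of the points $a\pm\e_i$, $i\in[d-2]$, is not in $B_j$. For a fixed $i$ and a fixed sign, convexity shows that these $a$ occupy length at most $1$ on each line parallel to $\e_i$. Hence $B_j'$ has volume at most $2(d-2)A^{d-3}$. A uniformly random slope therefore lies, on average, in at most
\[
2(d-2)f/A\leq n/2^d\leq n'/2
\]
of the sets $B_j'$. Almost every slope gives distinct heights. So we can fix a slope $a$ that gives distinct heights and lies in at most $n'/2$ of the $B_j'$.

For each $k$, choose $\beta\in J$ below $\eta_k(a)$ and above all smaller heights. Let $j(k)$ be an index supplied by Lemma~\ref{lem:vectors}(ii). The vector $w_{j(k)}$ is positive at $k$, nonnegative at all higher points, and nonpositive at all lower points. It follows that $a\in B_{j(k)}$. It also follows that $k\mapsto j(k)$ is injective, since $k$ is the lowest point at which $w_{j(k)}$ is positive.

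Thus at least $n'/2$ points $k$ have $a\in B_{j(k)}\setminus B'_{j(k)}$. The interval $J$ is a union of $(d-1)AL$ half-open unit intervals. So among these points there is a set $I$, with heights differing by less than $1$, such that
\[
|I|\geq\frac{n'}{2(d-1)AL}=\frac{L^{d-2}}{2(d-1)}.
\]

Let $k,l\in I$, with $l$ lower than $k$. We claim that $w_{j(k)}(l)=0$. If not, this entry is negative. All of the points $a\pm\e_i$ lie in $B_{j(k)}$, so $k$ is higher than $l$ at each of these slopes. Therefore
\[
|(\xi_k-\xi_l)_i|<\eta_k(a)-\eta_l(a)<1\qquad\text{for all }i\in[d-2].
\]
By integrality, $\xi_k=\xi_l$. But then $\eta_k(a)-\eta_l(a)$ is an integer strictly between $0$ and $1$, a contradiction.

So the matrix $(w_{j(k)}(l))_{k,l\in I}$, ordered by height, is triangular with positive diagonal. Lemma~\ref{lem:vectors}(i) gives $m+d\geq|I|$. The result follows from $L\geq\frac12(n/A)^{1/(d-1)}$ and $A=O(f/n)$.
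\end{proof}

For $d\geq4$ and small $m$, the same lemma gives a better bound through range searching.

\begin{proposition}\label{prop:small}
Under the hypotheses of Theorem~\ref{thm:lower}, there are $n+1$ rotated copies of $\Po$ for which every $(f,m)$-formulation of $\D$ satisfies $f\,(m+d)^d\geq\gamma\,n^{d-1}/\log^Cn$, where $\gamma$ and $C$ depend only on $d$.
\end{proposition}

\begin{proof}
We may assume that $2f\leq n^{d-1}$. Take the point set of Theorem~\ref{thm:amx} for $p=d-1$ and $g=2f$. Each of its intersections with a halfspace is one side of a hyperplane $\eta=a^\top\xi+\beta$ that contains none of the points. Let $\Omega$ contain one such pair $(a,\beta)$ for each intersection, and apply Lemma~\ref{lem:vectors}.

For $(a,\beta)\in\Omega$, the supports of the conforming $w_j$ cover all of the points. So do the supports of a maximal linearly independent subfamily of them, which has at most $m+d$ members. Hence each side of the hyperplane is a union of at most $m+d$ of the $2f$ sets $\{k:w_j(k)>0\}$ and $\{k:w_j(k)<0\}$. Theorem~\ref{thm:amx} now gives the bound.
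\end{proof}

\subsection{The trade-off for boxes}

Let $\varphi_d(n,m)$ be the least $f$ such that $\D$ has an $(f,m)$-formulation for every family of $n+1$ boxes in $\R^d$.

\begin{theorem}\label{thm:main}
Fix $d\geq3$ and $\varepsilon>0$. There are constants $\gamma,C>0$ such that, for all $n\geq2$ and $m\geq1$,
\[
\gamma\max\Big\{n,\ \frac{n^2}{m^{(d-1)/(d-2)}},\ \frac{n^{d-1}}{m^d\log^Cn}\Big\}
\ \leq\ \varphi_d(n,m)\ \leq\
Cn^\varepsilon\Big(n+\Big(\frac nm\Big)^{d-1}\Big).
\]
Moreover:
\begin{enumerate}[label=\rm(\roman*),nosep]
\item if $m\geq n^{1-1/(d-1)+\varepsilon}$, then $\varphi_d(n,m)\leq Cn\log^{d-2}n$;
\item if $m\leq n^{1-1/(d-1)-\varepsilon}$, then $\varphi_d(n,m)\geq\gamma\,n^{1+\varepsilon}$;
\item $\varphi_3(n,m)=n^{o(1)}\,(n+n^2/m^2)$, uniformly in $m\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound is Corollary~\ref{cor:upper}(ii). The first lower bound is Proposition~\ref{prop:basic}(iii). For the other two, apply Theorem~\ref{thm:lower} and Proposition~\ref{prop:small} with $\Po$ a cube and $f=\varphi_d(n,m)$, and use $m+d\leq(d+1)m$.

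Part (i) follows for large $n$ from Corollary~\ref{cor:upper}(i) with $\varepsilon/2$, and for bounded $n$ by enlarging $C$. Part (ii) follows from the second lower bound. For $d=3$, that bound is $\gamma n^2/m^2$. As $\varepsilon$ is arbitrary, this gives (iii).
\end{proof}

The bounds also meet at the other end of the range, in every dimension. If $m=n^{o(1)}$, then $\varphi_d(n,m)=n^{d-1-o(1)}$. So, in the worst case, that many additional variables give no polynomial saving over listing the facets of $\D$.

\subsection{Generalized cross polytopes}

The lower bounds of \S\ref{sec:lower} use rotations, so they do not apply to generalized cross polytopes. Axis-aligned boxes need no additional variables at all, and one might hope that a few would suffice for their polars. They do not.

\begin{theorem}[proof in Appendix~\ref{app:cross}]\label{thm:cross}
There is an absolute constant $\gamma>0$ such that, for all $d\geq3$, $n\geq2$ and $m\geq0$, there are $n+1$ generalized cross polytopes in $\R^d$ for which every $(f,m)$-formulation of $\D$ satisfies
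\[
f\geq\frac{\gamma\,n^2}{(m+d)^4\log^2n}.
\]
\end{theorem}

Combining this with Corollary~\ref{cor:upper}, for generalized cross polytopes in fixed dimension $d\geq3$, the worst-case number of additional variables needed for $n^{1+o(1)}$ inequalities lies between $n^{1/4-o(1)}$ and $n^{1-1/(d-1)+o(1)}$.

\section{Outlook}\label{sec:outlook}

Four questions remain open.
(i) For boxes with $d\geq4$ and intermediate $m$, our bounds differ by a factor of up to $m\,n^{o(1)}$. Is the upper bound tight throughout?
(ii) What is the correct exponent for generalized cross polytopes? Already for $d=3$, we know only that it lies in $[\frac14,\frac12]$.
(iii) For arbitrary polytopes with at most $q$ vertices, Theorem~\ref{thm:upper} applies with $p=dq$, which does not match Theorem~\ref{thm:lower}. Do $n^{1/2+o(1)}$ additional variables suffice for near-linear size for arbitrary simplices in $\R^3$?
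(iv) Our construction has large constants, and we have counted inequalities rather than nonzero coefficients. We have not tested it computationally. Can a simpler form of sharing, such as the one in the example of \S\ref{sec:upper}, be useful in a solver?

\appendix

\section{Proof of Theorem \ref{thm:cross}}\label{app:cross}

We index cross polytopes by points of a grid. A formulation ``marks'' most of the points that are used, and each marked point costs an inequality. With few variables, there are too few possible marked sets to single out every choice of used points.

\begin{proof}
Put $R:=m+d$ and $M:=\lfloor\gamma_0n/(R^2\log n)\rfloor$, where $\gamma_0\leq1/8$ is a small absolute constant. If $M^2<n$, then $n^2/(R^4\log^2n)\leq4n/\gamma_0^2$, and Proposition~\ref{prop:basic}(iii) suffices. So assume that $M^2\geq n$.

Let $\Gamma:=[M]^2\times\{0\}\subset\mathbb Z^3$. For $k\in\Gamma$, put $v_{k,i}:=2^{-k_i}\e_i\in\R^d$ for $i\in[3]$, and let
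\[
\Po(k):=\conv\{\pm v_{k,1},\pm v_{k,2},\pm v_{k,3},\pm\e_4,\ldots,\pm\e_d\}.
\]
For $u\in\R^3$, put $c(u):=(2^{u_1},2^{u_2},2^{u_3},0,\ldots,0)$. The vertex $v_{k,i}$ maximizes $c(u)$ on $\Po(k)$ exactly when the $i$-th entry of $u-k$ is a largest entry.

For $\{i,j,l\}=[3]$ and $k,u\in\Gamma$, write $k\prec_{ij}u$ if
\[
u_i-k_i=u_j-k_j>u_l-k_l .
\]
This relation totally orders each \emph{line} $\{u\in\Gamma:u_i-u_j=\text{const}\}$. Over the three unordered pairs $\{i,j\}$, there are fewer than $4M$ lines, each with at most $M$ points.

Take an $n$-element set $K\subset\Gamma$. Consider the polytopes $\Po(k)$, $k\in K$, together with one more generalized cross polytope, and take an $(f,m)$-formulation of their $\D$. Let $\psi_{k,i}\in\R^R$ be the $(x,y)$-part of the lift $\tilde v_{k,i}$. For $u\in\Gamma$, put
\[
U_{ij}(u):=\spn\{\psi_{k,i}-\psi_{k,j}:k\in K,\ k\prec_{ij}u\}.
\]
Call $u\in\Gamma$ \emph{marked} if there are $\psi_1,\psi_2,\psi_3\in\R^R$, with $x$-parts $v_{u,1},v_{u,2},v_{u,3}$, such that $\psi_i-\psi_j\in U_{ij}(u)$ for all three pairs.

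\smallskip\noindent\emph{Claim 1: at least $n/2$ points of $K$ are marked.}
Call $k\in K$ a \emph{pivot} of its $\{i,j\}$-line if $\psi_{k,i}-\psi_{k,j}\notin U_{ij}(k)$. The difference vectors of the pivots on one line are linearly independent, so a line has at most $R$ pivots. A point $k\in K$ that is not a pivot of any of its three lines is marked, by $\psi_i:=\psi_{k,i}$. So at most $4MR\leq n/2$ points of $K$ are unmarked.

\smallskip\noindent\emph{Claim 2: at most $f$ points of $\Gamma$ are marked.}
Let $u$ be marked, and put $u':=u+(\frac12,\frac14,0)$. If $k\prec_{ij}u$ with $i<j$, then $v_{k,i}$ maximizes $c(u')$ on $\Po(k)$. Take $\pi$ from Proposition~\ref{prop:basic}(ii) for $c(u')$. For $r\in[f]$, let $\sigma_r^\circ$ be the part of $\sigma_r$ that is linear in $(x,y)$.

On each vector $\psi_{k,1}-\psi_{k,2}$, the form $\sum_r\pi_r\sigma_r^\circ$ agrees with $(x,y)\mapsto-c(u')^\top x$. So the two forms agree on $U_{12}(u)$. The second takes the nonzero value $2^{1/4}-2^{1/2}$ at $\psi_1-\psi_2$. Hence there is an index $r=r(u)$ with $\pi_r>0$ and $\sigma_r^\circ(\psi_1)\neq\sigma_r^\circ(\psi_2)$.

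As $\sigma_r^\circ$ does not vanish on $U_{12}(u)$, some $k\in K$ with $k\prec_{12}u$ has $\sigma_r(\tilde v_{k,1})\neq\sigma_r(\tilde v_{k,2})$. The first value is zero by optimality, so $\sigma_r(\tilde v_{k,2})>0$. Also, $\sigma_r^\circ(\psi_3)\neq\sigma_r^\circ(\psi_i)$ for some $i\in\{1,2\}$. The same argument gives $k^*\in K$ with $k^*\prec_{i3}u$ and $\sigma_r(\tilde v_{k^*,3})>0$.

We show that $u\mapsto r(u)$ is injective. Suppose that $r(\hat u)=r(u)$ for a marked point $\hat u$. Then inequality $r$ has a positive multiplier for $c(\hat u')$. So neither $v_{k,2}$ nor $v_{k^*,3}$ maximizes $c(\hat u')$ on its polytope.

The second entry of $u-k$ is a largest entry. If this were also true of $\hat u'-u$, it would be true of their sum $\hat u'-k$, which we have just excluded. In the same way, using $k^*$, the third entry of $\hat u'-u$ is not a largest entry. So the first entry is. By integrality,
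\[
\hat u_1-u_1\geq\hat u_i-u_i\qquad(i=2,3).
\]
Exchanging the roles of $u$ and $\hat u$ gives equality. Since $u_3=\hat u_3=0$, we get $u=\hat u$.

\smallskip\noindent\emph{Claim 3: over all $K$ and all formulations with $m$ additional variables, at most $2^n$ marked sets occur.}
Each $U_{ij}(u)$ is spanned by the difference vectors of the pivots that precede $u$ on its line. So the marked set is determined by the positions of the pivots and by their vectors. There are at most $(M+1)^{4MR}$ choices of positions. Fix one, and regard the at most $4MR^2$ entries of the vectors as variables.

A point $u$ is marked exactly when a certain linear system is solvable. Its unknowns are the $\psi_i$ and the coefficients that express their differences in terms of pivot vectors. It has at most $6R$ equations, and its entries are affine in our variables. Solvability is decided by the ranks of the coefficient matrix and the augmented matrix. The rank of a real matrix is decided by which of the sums of squares of its $i\times i$ minors vanish.

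So the marked set is determined by the zero pattern of at most $12RM^2$ polynomials of degree at most $12R$. By Theorem~\ref{thm:rbg} and $MR\leq n$, the number of marked sets is at most
\[
(M+1)^{4MR}\,(144R^2M^2+1)^{4MR^2}\leq2^{CMR^2\log n},
\]
with $C$ absolute. For small $\gamma_0$, this is at most $2^n$.

\smallskip
Finally, choose $K$ uniformly at random. A fixed subset of $\Gamma$ with at most $M^2/100$ points contains at least half of $K$ with probability at most $2^n\,100^{-n/2}=5^{-n}$. By Claim 3 and a union bound, there is a $K$ that does not have half of its points in any possible marked set of that size. For this $K$, Claims 1 and 2 show that every $(f,m)$-formulation has $f>M^2/100$. The theorem follows.
\end{proof}

\end{document}
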